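# Near Optimal Input-Sparsity Sketching of $\ell_q$ Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the regression problem

$$\min_{\vartheta\in\mathcal S}\|A\vartheta-b\|_q,\qquad 1\le q\le 2,$$

where $A$ has $n$ rows and $\mathcal S$ is a set of tensors of low CP or Tucker rank, described by $k$ parameters. We construct an oblivious linear sketch with $\mathcal O(\log^3 n)$ nonzeros per column and, for fixed $\varepsilon$, $\widetilde{\mathcal O}(k^q)$ rows. From this sketch a nonlinear decoder returns the cost of every $\vartheta\in\mathcal S$ within a factor $1\pm\varepsilon$. Nothing is assumed about $A$ or $b$. For absolute and quantile losses, input-sparsity time and a nearly linear number of rows are therefore attained together. We also prove that, for tensors of general order, the exponent $q$ is optimal among sparse sketches with independent signs, whichever function of the sketched residual is used as the estimate. The upper bounds rest on a result about norm estimation itself: the column sparsity of an $\ell_q$ sketch need not depend on its failure probability.

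## 1 Introduction

Tensor regression explains responses $b_1,\dots,b_n$ by inner products $\langle A_i,\Theta\rangle$ between given design tensors $A_i\in\mathbb R^{p_1\times\cdots\times p_D}$ and a coefficient tensor $\Theta$ of low rank (Zhou et al., 2013). In the CP model,

$$\Theta=\sum_{r=1}^R\theta_1^{(r)}\circ\cdots\circ\theta_D^{(r)},\qquad \theta_d^{(r)}\in\mathbb R^{p_d}. \tag{1}$$

This tensor has $P=\prod_d p_d$ entries and only $k=R\sum_d p_d$ parameters. Let $A\in\mathbb R^{n\times P}$ have rows $\mathrm{vec}(A_i)^\top$, and let $\mathcal S_{\odot D,R}$ be the set of vectorized tensors of the form (1). The problem of interest is

$$\inf_{\vartheta\in\mathcal S_{\odot D,R}}\|A\vartheta-b\|_q^q. \tag{2}$$

A sketch replaces $(A,b)$ by $(\Phi A,\Phi b)$, where $\Phi\in\mathbb R^{m\times n}$ is random. One would like $m$ to be governed by $k$ instead of $P$. One would also like the column sparsity $s$ of $\Phi$ to be polylogarithmic, so that forming the sketch costs little more than reading the data.

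Haupt et al. (2017) set this goal for $q=2$ and approached it with sparse Johnson–Lindenstrauss transforms, using the theory of Bourgain et al. (2015). Their guarantee requires every leverage score of $A$ to be at most about $1/k^2$, and their bound on $m$ involves the condition number of $A$. A Hadamard transform enforces the leverage condition when $n$ is large, but it destroys the sparsity of the input.

Zhang and Kileel (2023, 2025) later gave sketches with $\widetilde{\mathcal O}(k)$ rows for all polynomially parameterized sets, with no such conditions. Their median sketch can use sparse components, but it takes $\Omega(k)$ copies of them, so $s=\Omega(k)$. Sparse subspace embeddings (Clarkson and Woodruff, 2013) are fast and need no conditions, but they ignore the model and use at least $\mathrm{rank}(A)$ rows.

The common obstacle is the cost of confidence. A model with $k$ parameters has about $e^k$ essentially different residuals, so each must be handled with failure probability $\delta\approx e^{-k}$. Norms can be sketched with small sparsity when $\delta$ is constant (Kane et al., 2011). The standard way to reduce $\delta$ is to take $\log(1/\delta)$ repetitions. This is optimal in the number of rows (Ganguly and Woodruff, 2018), but it multiplies the sparsity by $\log(1/\delta)$. The same factor appears in the sparse transform of Kane and Nelson (2014). If the estimate is $\|\Phi x\|_2$, the loss is unavoidable: preserving all $k$-sparse vectors requires $s=\Omega(\min\{k,n/m\})$ (Chandar, 2010; Nelson and Nguyễn, 2013).

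We remove this factor by changing the estimate. For every $\delta$, our sketch has $\mathcal O(\log^3 n)$ nonzeros per column and $\widetilde{\mathcal O}(\log^q(1/\delta))$ rows at fixed accuracy. For (2) this gives

$$s=\mathcal O(\log^3 n),\qquad m=\widetilde{\mathcal O}\left(k\,\varepsilon^{-2-q}+k^q\varepsilon^{-q}\right)$$

for every design. To our knowledge, this is the first sketch for (2) that has input-sparsity cost and $\mathrm{poly}(k,\log n)$ rows without assumptions on $A$. The sketch for $q=1$ has nearly linear size and serves all Lipschitz losses at once. We then show that $k^{q-o(1)}$ rows are necessary for sparse matrices with independent signs. Within this class, which contains both our sketch and that of Haupt et al., the original goal can be met for all designs under the absolute loss, and cannot be met under the squared loss.

Several ingredients come from earlier work.

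- The random rescaling of coordinates is precision sampling (Andoni et al., 2011).
- Large coordinates are located by hashing, medians and bit tests (Charikar et al., 2004; Cormode and Muthukrishnan, 2005).
- Iterative subtraction and the counting of collisions in an expander follow Berinde et al. (2008a,b).
- Sparse recovery with very small failure probability was studied by Gilbert et al. (2013) and Li et al. (2018).
- The lower bound uses sparse vectors that nearly cancel under $\Phi$, as in Guruswami et al. (2022).

The row count $k^q$ also occurs for restricted isometries in $\ell_q$, but those need column sparsity of order $k^{q-1}$ (Allen-Zhu et al., 2015).

The main new step is Lemma 4. With only polylogarithmically many hash functions, events of probability $e^{-k}$ do corrupt the estimates of some coordinates. The lemma bounds the *total $\ell_1$ mass* of this corruption by $\mathcal O(k)$ times the noise level, plus a fixed fraction of the mass not yet recovered. Iteration removes the second term, and the first term determines the number of rows.

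**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{nnz}(A)$ for the number of nonzero entries of $A$. The symbols $C,c,C_0,C_1,\dots$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. The notation $\widetilde{\mathcal O}$ hides polynomials in $\log n$ and $\log D$. Logarithms are natural unless a base is shown. In the upper bounds, $n$ exceeds a fixed constant, which can be arranged by adding zero rows. Running times count real arithmetic operations, and the decoder may look up any column of $\Phi$.

## 2 Background

Fix $q\in[1,2]$. The decoder returns more than a norm: it returns a short weighted list that imitates the distribution of the coordinates.

**Definition 1** (Summary)**.** Let $\mathcal F_q$ be the set of locally absolutely continuous functions $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $|g'(t)|\le q|t|^{q-1}$ almost everywhere. A finite list of pairs $(\omega_a,v_a)$ is an *$\varepsilon$-summary* of $x\in\mathbb R^n$ if

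$$\sup_{g\in\mathcal F_q}\Big|\sum_a\omega_a g(v_a)-\sum_{i=1}^n g(x_i)\Big|\le\varepsilon\|x\|_q^q .$$

Every $g\in\mathcal F_q$ satisfies $|g(t)|\le|t|^q$. The choice $g(t)=|t|^q$ estimates $\|x\|_q^q$ within a factor $1\pm\varepsilon$. The class $\mathcal F_1$ consists of all 1-Lipschitz functions that vanish at zero.

**Definition 2** (Entropy)**.** For $\mathcal X\subseteq\mathbb R^n$, let

$$\mathcal C(\mathcal X)=\left\{t\,x/\|x\|_q : x\in\mathcal X\setminus\{0\},\ 0\le t\le1\right\}.$$

Put $\varrho=n^{-C_0\log\log n}$. We denote by $\mathrm{Ent}(\mathcal X)$ the logarithm of the least size of a subset of $\mathcal C(\mathcal X)$ that is a $\varrho$-net of $\mathcal C(\mathcal X)$ in the $\ell_1$ distance.

The constant $C_0$ is fixed in Appendix A. Entropy is measured on the residuals themselves, and this is why no condition number will appear.

**Definition 3** (Sign-Symmetric Sketch)**.** A random matrix $\Phi$ is *sign-symmetric* if $\Phi_{ij}=\sigma_{ij}M_{ij}$, where $M$ is any random nonnegative matrix and the $\sigma_{ij}$ are independent uniform signs, independent of $M$.

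The positions and magnitudes of the nonzeros may depend on one another arbitrarily. The class includes sparse Johnson–Lindenstrauss transforms, CountSketch, and independent copies of these after subsampling or rescaling.

## 3 Dimensionality Reduction for CP Decomposition

The main result applies to any set of bounded entropy. Proofs are given in the appendices.

**Theorem 1.** Let $q\in[1,2]$, $\varepsilon\in(0,1)$ and $H\ge\log n$. There is a sign-symmetric $\Phi\in\mathbb R^{m\times n}$ with column sparsity $s$, where

$$m\lesssim\left(H\varepsilon^{-2-q}+H^q\varepsilon^{-q}\right)\log^5 n,\qquad s\lesssim\log^3 n. \tag{3}$$

There are also a decoder with running time $\mathcal O(m\log^2n)$ and an event $\mathcal E$, determined by $\Phi$, with $\mathbb P(\mathcal E)\ge1-2/n$. For every $\mathcal X\subseteq\mathbb R^n$ with $\mathrm{Ent}(\mathcal X)\le H$,

$$\mathbb P\big(\mathcal E\text{ holds and, for some }x\in\mathcal X,\text{ the output on }\Phi x\text{ is not an }\varepsilon\text{-summary of }x\big)\le e^{-H}.$$

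The sparsity bound in (3) involves neither $H$ nor $\varepsilon$.

### 3.1 The Sketch and Its Decoder

If $H/\varepsilon>n$, a diagonal sign matrix satisfies the theorem. Assume therefore that $H/\varepsilon\le n$, and set

$$\varepsilon_0=\varepsilon/C_1,\qquad \nu=3H,\qquad \tau=(\varepsilon_0^2/\nu)^{1/q},\qquad \lambda=\varepsilon_0\min\{\tau,1/\nu\},$$

$$L=\lceil\log_2n\rceil,\qquad K=3\lceil C_2\lambda^{-q}L\rceil,\qquad B=2^{14}LK,\qquad T=\lceil\log_2(n^3/\lambda)\rceil .$$

Let $W$ be the least odd integer that is at least $C_3\log n$. The constants $C_1,C_2,C_3$ are sufficiently large. Since $\lambda\ge\varepsilon_0^3/\nu\ge cn^{-4}$, we have $T\le8L$.

**The sketch.** Draw $u_1,\dots,u_n$ independently and uniformly from $(0,1]$, and rescale the input to $y_i=x_i/u_i^{1/q}$. The sketch has $T$ independent *rounds*. A round has $W$ tables, a table has $B$ buckets, and a bucket has $L$ pairs of counters.

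In table $w$, index $i$ is assigned a uniformly random bucket $h_w(i)$. The $\ell$-th binary digit of $i-1$ selects one counter in the $\ell$-th pair of that bucket. The value $y_i$ is added to each of the $L$ selected counters with a random sign. All bucket choices and signs are independent.

Thus $s=TWL$ and $m=2TWBL$, and (3) follows.

**One decoding round.** Suppose that the counters of a round hold a vector $r$ in place of $y$. For an index $i$ and a table $w$, let $z_1,\dots,z_L$ be the counters selected by $i$, and let $z_1',\dots,z_L'$ be their partners. Let $\sigma$ be the sign with which $i$ enters $z_1$. Define

$$a_{w,i}=\sigma\,\mathrm{sign}(z_1)\max\Big\{0,\ \min_{\ell\in[L]}\big(|z_\ell|-|z'_\ell|\big)\Big\},\qquad \widehat r_i=\operatorname*{median}_{w\in[W]}a_{w,i},$$

$$\mathrm{Step}(r)_i=\mathrm{sign}(\widehat r_i)\max\{0,\ |\widehat r_i|-\lambda/2\}. \tag{4}$$

**The basic routine.** This routine is intended for inputs with $\|x\|_q\le1$.

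(D1) Start from $\widehat y=0$. In each round, subtract the counters of $\widehat y$ from those of $y$, and replace $\widehat y$ by $\widehat y+\mathrm{Step}(y-\widehat y)$.

(D2) Put $\widehat x_i=\widehat y_iu_i^{1/q}$ and $\pi(v)=\min\{1,|v|^q/\tau^q\}$. Output the pairs $(1/\pi(\widehat x_i),\widehat x_i)$ for all $i$ with $|\widehat y_i|\ge\tau$.

**The decoder.** If $\Phi x=0$, return the empty list. Otherwise, start from $\Lambda=2\|\Phi x\|_\infty/\lambda$ and run the basic routine on $\Phi x/\Lambda$. If its output satisfies $\sum_a\omega_a|v_a|^q\ge1/8$, return the pairs $(\omega_a,\Lambda v_a)$. If it does not, halve $\Lambda$ and repeat, for at most $\mathcal O(\log n)$ repetitions.

### 3.2 Base Case: A Single Vector

For one vector, Theorem 1 separates update cost from confidence.

**Theorem 2.** Let $q\in[1,2]$ and $\varepsilon,\delta\in(0,1)$. There is a distribution on matrices with $\mathcal O(\log^3n)$ nonzeros per column and

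$$m=\widetilde{\mathcal O}\left(\varepsilon^{-2-q}\log(2/\delta)+\varepsilon^{-q}\log^q(2/\delta)\right)$$

rows such that, for each fixed $x$, the decoder returns an $\varepsilon$-summary of $x$ with probability at least $1-\delta$.

A change to one coordinate of $x$ thus touches $\mathcal O(\log^3 n)$ counters, however small $\delta$ is. This improves on independent repetition once $\log(1/\delta)$ exceeds $C\log^3n$.

### 3.3 Extension to General Ranks and Tensors

For $\vartheta\in\mathbb R^P$, apply the decoder to $\Phi A\vartheta-\Phi b$, and define the sketched objective by

$$\mathcal L_\Phi(\vartheta)=\sum_a\omega_a|v_a|^q .$$

**Theorem 3.** Let $q\in[1,2]$, $\varepsilon\in(0,1)$ and $k=R\sum_dp_d$. There is a sign-symmetric $\Phi$ with $s=\mathcal O(\log^3n)$ and

$$m=\widetilde{\mathcal O}\left(k\,\varepsilon^{-2-q}+k^q\varepsilon^{-q}\right)$$

that has the following property. For every $A$ and $b$, with probability at least $1-3/n$, the decoder returns an $\varepsilon$-summary of $A\vartheta-b$ for all $\vartheta\in\mathcal S_{\odot D,R}$ simultaneously. In particular,

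$$(1-\varepsilon)\|A\vartheta-b\|_q^q\le\mathcal L_\Phi(\vartheta)\le(1+\varepsilon)\|A\vartheta-b\|_q^q. \tag{5}$$

By (5), a tensor within a factor $\beta$ of the infimum of $\mathcal L_\Phi$ is within a factor $\beta(1+\varepsilon)/(1-\varepsilon)$ of the infimum in (2). Forming the sketch takes $\mathcal O((\mathrm{nnz}(A)+\mathrm{nnz}(b))\log^3n)$ operations. Evaluating $\mathcal L_\Phi$ takes one product with $\Phi A$ and $\mathcal O(m\log^2n)$ further operations.

For $q=1$ the sketch has $\widetilde{\mathcal O}(k/\varepsilon^3)$ rows. If $R\le p_2\cdots p_D$, the model contains a linear space of dimension $Rp_1$, so any linear sketch needs that many rows when $A$ is injective. Taking $p_1$ to be the largest side shows that, at fixed $\varepsilon$, our bound is optimal up to a factor $\widetilde{\mathcal O}(D)$.

For $q=2$ the sketch has $\widetilde{\mathcal O}(k^2)$ rows at fixed $\varepsilon$. This is far below $P$ for tensors of small rank with at least three large, comparable sides.

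### 3.4 Extension to Lipschitz Losses

Take $q=1$ in Theorem 3. By Definition 1, the same sketch estimates $\sum_ig((A\vartheta-b)_i)$ to within $\varepsilon\|A\vartheta-b\|_1$ for all 1-Lipschitz $g$ and all $\vartheta\in\mathcal S_{\odot D,R}$. If $g(0)\neq0$, apply the summary to $g-g(0)$ and add $ng(0)$. The loss may be chosen after the data have been sketched. Two cases give relative error.

*Quantile regression.* The loss $g(t)=\max\{\alpha t,(\alpha-1)t\}$ is at least $\min\{\alpha,1-\alpha\}|t|$. For fixed $\alpha\in(0,1)$, relative error $\varepsilon$ therefore needs $\widetilde{\mathcal O}(k/\varepsilon^3)$ rows.

*Logistic and hinge losses.* Absorb the labels into $A$, put $x=A\vartheta$, and take $g(t)=\log(1+e^t)$ or $g(t)=\max\{0,1+t\}$. Following Munteanu et al. (2018), suppose that the negative and positive parts of $x$ satisfy $\|x^-\|_1\le\mu\|x^+\|_1$ on the model. The total loss is at least $\|x^+\|_1\ge\|x\|_1/(1+\mu)$. Relative error $\varepsilon$ then needs $\widetilde{\mathcal O}(k(1+\mu)^3/\varepsilon^3)$ rows.

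In both cases the column sparsity remains $\mathcal O(\log^3n)$.

## 4 Dimensionality Reduction for Tucker Decomposition

In the Tucker model,

$$\Theta=\sum_{r_1=1}^{R_1}\cdots\sum_{r_D=1}^{R_D}\gamma(r_1,\dots,r_D)\,\theta_1^{(r_1)}\circ\cdots\circ\theta_D^{(r_D)}, \tag{6}$$

and both the core $\gamma$ and the factors are unknown.

**Theorem 4.** Theorem 3 holds for the tensors of the form (6), with $k=\sum_dR_dp_d+\prod_dR_d$. More generally, it holds for the image of any polynomial map from $\mathbb R^k$ to $\mathbb R^P$, provided that $\widetilde{\mathcal O}$ also hides powers of the logarithm of the degree.

The general statement covers tensor trains and arbitrary tensor networks. Section 3.4 applies to these models as well.

## 5 Necessity of the Exponent $q$

We now show that the factor $k^q$ cannot be removed by a better decoder or by a better choice of positions and magnitudes.

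**Theorem 5.** Let $q\in[1,2]$, $D\ge4$, $p\ge2$, $n=p^3$ and $p_1=\dots=p_D=2p$. Let $\Phi\in\mathbb R^{m\times n}$ be sign-symmetric, with at most $s$ nonzeros per column, where $m,s\ge1$. Suppose that a measurable function $F$ has the following property: for every $A$, with probability at least $0.9$,

$$\tfrac12\|A\vartheta\|_q\le F(\Phi,\Phi A\vartheta)\le2\|A\vartheta\|_q\qquad\text{for all }\vartheta\in\mathcal S_{\odot D,2}. \tag{7}$$

Then

$$m\ge c\left(p^{1-3/D}/s\right)^q .$$

Here $k=4Dp$. For $D=\lceil\log p\rceil$ and polylogarithmic $s$, the theorem gives $m\ge k^q/\mathrm{polylog}(k)$, which matches Theorem 3. For fixed $D$, the exponent is at least $q(1-3/D)$.

The mechanism is as follows. Noise of unit $\ell_q$ norm, spread over about $m$ coordinates, hides entries of size $m^{-1/q}$. About $sm^{1/q}$ such entries, suitably placed, cancel a unit spike in every row that the spike touches. A model with that many degrees of freedom can supply them.

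## 6 Discussion

Theorems 3 and 5 determine, at fixed accuracy and up to logarithmic factors, the worst-case number of rows of an input-sparsity sign-symmetric sketch as a function of $k$. Their scope has three limits.

First, $\mathcal L_\Phi$ is nonsmooth, and we give no algorithm for minimizing it. The results concern compression and evaluation of the objective. Second, Theorem 5 concerns estimates computed from $\Phi$ and the sketched residual. It does not cover correlated signs, data-dependent sketches, or algorithms that inspect all of $\Phi A$. Third, the constants and logarithmic factors have not been optimized, and we report no experiments.

# A Proof of Theorem 1

The lemmas used here are proved in Appendix D. For $r\in\mathbb R^n$, define

$$G(r)=\{i:|r_i|>\lambda\},\qquad V(r)=\sum_{i\in G(r)}|r_i|,\qquad S(r)=\sum_{i=1}^n\min\{r_i^2/\lambda^2,1\}.$$

Note that $|G(r)|\le S(r)$. For a round and a set $U\subseteq[n]$, let $\Gamma(U)=\{(w,h_w(i)):w\in[W],\ i\in U\}$. Call the round *expanding* if

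$$|\Gamma(U)|\ge\tfrac{39}{40}W|U|\qquad\text{whenever }|U|\le2K .$$

Let $\mathcal E$ be the event that all rounds are expanding and $\min_iu_i\ge n^{-2}$. Lemma 3 gives $\mathbb P(\mathcal E)\ge1-2/n$. On $\mathcal E$,

$$\|\Phi x\|_\infty\le\|y\|_1\le n^2\|x\|_1\le n^3\|x\|_q. \tag{8}$$

**Part 1: Recovery of a fixed vector.** Fix $x$ with $\|x\|_q\le1$. Let $r^0=y$, and let $r^t$ be the value of $y-\widehat y$ after $t$ rounds. The vector $r^t$ is independent of round $t+1$.

Call $x$ *good* if the conclusions of Lemma 5 hold and, for each $t<T$ with $S(r^t)\le K$, the event of Lemma 4 holds for $r^t$ and round $t+1$. Conditioning on the earlier rounds shows that $x$ is good with probability at least $1-(T+4)e^{-\nu}$.

Suppose that $x$ is good and $\mathcal E$ holds. Then $|G(r^0)|\le S(r^0)\le K/3$. Let $J_t$ be the set given by Lemma 4 for $r^t$. As long as that lemma applies,

$$|G(r^{t+1})|\le|J_t|\le\tfrac12|G(r^t)|+\nu,\qquad\text{so}\qquad |J_t|\le2^{-t-1}K/3+2\nu .$$

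It follows that

$$S(r^{t+1})\le K/3+K/3+2\nu T\le K,$$

where we used $\lambda^{-q}\ge\nu$, $T\le8L$ and $C_2\ge16$. By induction, Lemma 4 applies in every round. Together with (8), it gives

$$V(r^T)\le2^{-T}n^3+2\lambda\nu\le3\lambda\nu,\qquad |G(r^T)|\le3\nu. \tag{9}$$

**Part 2: Passage to a net.** Take a $\varrho$-net of $\mathcal C(\mathcal X)$ of size at most $e^H$. All of its points are good, except with probability at most $e^H(T+4)e^{-3H}\le e^{-H}$. From now on, assume that they are all good and that $\mathcal E$ holds.

Let $x'\in\mathcal C(\mathcal X)$, and let $x$ be a net point with $\|x-x'\|_1\le\varrho$. By Lemma 2, each map $r\mapsto r-\mathrm{Step}(r)$ is $(1+4W)$-Lipschitz in $\ell_1$. The outputs of (D1) on $x$ and $x'$ therefore differ in $\ell_1$ by at most

$$\big(1+(1+4W)^T\big)n^2\varrho .$$

Since $W,T\lesssim\log n$, we can fix $C_0$ so that this is at most $\lambda$.

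Let $\widehat y$ be the output of (D1) on $x'$, and let $y$ be the rescaling of $x$. By (9), there is a set $E$ such that

$$|E|\le3\nu,\qquad\sum_{i\in E}|\widehat y_i-y_i|\le4\lambda\nu,\qquad|\widehat y_i-y_i|\le2\lambda\quad\text{for }i\notin E. \tag{10}$$

**Part 3: Accuracy of the list.** Fix $g\in\mathcal F_q$. Put

$$f_i(v)=\frac{g(v)}{\pi(v)}\,\mathbf 1\{|v|u_i^{-1/q}\ge\tau\},\qquad f_i(0)=0 .$$

The list from (D2) gives the estimate $\sum_if_i(\widehat x_i)$. By Lemma 5(b), $\sum_if_i(x_i)$ is within $C\varepsilon_0$ of $\sum_ig(x_i)$. We bound $\sum_i|f_i(\widehat x_i)-f_i(x_i)|$ over three groups of indices. All other indices contribute zero.

*Indices in $E$.* We have $f_i(v)=g(v)$ for $|v|\ge\tau$. For $|v|<\tau$, both numbers have modulus at most $\tau^q$. By (10),

$$\sum_{i\in E}|\widehat x_i-x_i|\le4\lambda\nu\le4\varepsilon_0.$$

Since $g$ is 4-Lipschitz on $[-2,2]$, this group contributes at most $16\varepsilon_0+4\tau^q|E|\lesssim\varepsilon_0$.

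*Indices outside $E$ for which exactly one of $|y_i|,|\widehat y_i|$ is at least $\tau$.* Here $\big||y_i|-\tau\big|\le2\lambda$ and $|x_i|,|\widehat x_i|\le2\tau$. Each index contributes at most $4\tau^q$. By Lemma 5(d), the total is at most $C\varepsilon_0$.

*Indices outside $E$ for which both are at least $\tau$.* Here $|\widehat x_i-x_i|\le2\varepsilon_0|x_i|$, because $\lambda\le\varepsilon_0\tau$. The function $\phi=g/\pi$ satisfies $|v\phi'(v)|\le2q\max\{|v|^q,\tau^q\}$ almost everywhere. Each index therefore contributes at most $C\varepsilon_0(|x_i|^q+\tau^q)$. By Lemma 5(c), the total is at most $C\varepsilon_0$.

Finally, $|\sum_ig(x_i)-\sum_ig(x_i')|\le2\varrho\le\varepsilon_0$. None of these constants depends on $C_1$. For large $C_1$, the basic routine thus satisfies

$$\sup_{g\in\mathcal F_q}\Big|\sum_a\omega_ag(v_a)-\sum_ig(x_i')\Big|\le\frac{\varepsilon}{16}\qquad\text{for every }x'\in\mathcal C(\mathcal X). \tag{11}$$

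**Part 4: The scale.** Let $x\in\mathcal X$ be nonzero. If every counter of $x/\|x\|_q$ had modulus at most $\lambda/2$, every step (4) would be zero. The list would then be empty, which contradicts (11) for $g(t)=|t|^q$. Hence the initial scale satisfies $\Lambda\ge\|x\|_q$. By (8), it also satisfies $\Lambda\le2n^3\|x\|_q/\lambda$.

Suppose that the current scale satisfies $\Lambda\ge\|x\|_q$, so that (11) applies to $x/\Lambda$. If the decoder continues, then $\|x/\Lambda\|_q^q<3/16<2^{-q}$. The halved scale is then still at least $\|x\|_q$. It follows that the decoder stops within $\mathcal O(\log n)$ repetitions.

When it stops, $\|x/\Lambda\|_q^q\ge1/16$. The map $g\mapsto\Lambda^{-q}g(\Lambda\,\cdot)$ preserves $\mathcal F_q$. The error of the returned list is therefore at most $\varepsilon\Lambda^q/16\le\varepsilon\|x\|_q^q$.

**Part 5: Running time.** By Lemma 2, all nonzero $a_{w,i}$ in a round can be found in $\mathcal O(WBL)$ time, and there are at most $WB$ of them. A nonzero median needs more than $W/2$ nonzero values, so a round changes at most $2B$ coordinates. Thus $\widehat y$ has at most $2BT$ nonzeros, and its counters in one round can be computed in $\mathcal O(BTWL)=\mathcal O(m)$ time. There are $\mathcal O(\log n)$ rounds at each of $\mathcal O(\log n)$ scales. □

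# B Proofs of Theorems 2–4

For Theorem 2, the set $\mathcal C(\{x\})$ is a segment of $\ell_1$ length at most $n$. Hence $\mathrm{Ent}(\{x\})\le C\log n\log\log n$. Apply Theorem 1 with $H=\log(2/\delta)+C\log n\log\log n$, and condition the distribution of $\Phi$ on $\mathcal E$. This event does not depend on $x$ and has probability at least $1/2$. The conditional failure probability is at most $2e^{-H}\le\delta$.

For Theorems 3 and 4, let $\mathcal X$ be the set of residuals $A\vartheta-b$ of the model. It is the image of a polynomial map in $k$ variables. The degree $\Delta$ is at most $D$ for (1), and at most $D+1$ for (6). By Lemma 6, Theorem 1 applies with

$$H=Ck(\log n\log\log n+\log\Delta),$$

whatever $A$ and $b$ are. The total failure probability is at most $2/n+e^{-H}\le3/n$. □

# C Proof of Theorem 5

Put $t=\lceil m^{1/q}\rceil$ and $N=4800m$. Suppose that

$$st\le c_0\,p^{1-3/D} \tag{12}$$

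for a sufficiently small constant $c_0$. We derive a contradiction, which proves the theorem because $t\le2m^{1/q}$. Since $m\le t^2$, (12) implies $N+2mt<n$.

We draw a design $A$ independently of $\Phi$. Choose a uniformly random set $I\subseteq[n]$ of size $N$. The design tensors are supported on two blocks.

- On $[p]^D$, the tensor $A_i$ is the indicator of an independent uniform multi-index $a(i)$.
- On $\{p+1,\dots,2p\}^D$, it has independent $\mathcal N(0,N^{-2/q})$ entries if $i\in I$, and is zero otherwise.

We use tensors $\vartheta=\vartheta_1+\vartheta_2$, with one rank-one term in each block. By averaging, (7) holds with probability at least $0.9$ over $A$ and $\Phi$ together.

**Part 1: Typical noise.** Let $\mathcal R=\{z:F(\Phi,z)\le20\}$. Let $\xi$ have independent $\mathcal N(0,N^{-2/q})$ coordinates on $I$ and vanish elsewhere. This is the law of $A\vartheta_2$ for any fixed unit tensor $\vartheta_2$ in the second block.

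We have $\mathbb E\|\xi\|_q^2\le N^{2/q-1}\,\mathbb E\|\xi\|_2^2=1$, so $\|\xi\|_q\le10$ with probability at least $0.99$. By (7), $\mathbb P(\Phi\xi\notin\mathcal R)\le0.11$. Markov's inequality shows that, except with probability $0.22$ over $(\Phi,I)$,

$$\mathbb P_\xi(\Phi\xi\in\mathcal R)\ge1/2. \tag{13}$$

**Part 2: Cheap columns.** Define

$$|z|_I=\min\{\|v\|_2:\ \Phi v=z,\ \mathrm{supp}(v)\subseteq I\},$$

with value $\infty$ if no such $v$ exists. This is a Euclidean norm on the span of the columns indexed by $I$.

Condition on $M$, on $I$, and on the signs of the columns in $I$. For $j\notin I$, let $\Phi_j$ be the $j$-th column and put

$$c_j=\sum_{r:\,M_{rj}\neq0}M_{rj}^2\,|e_r|_I^2 .$$

If $c_j$ is finite, it is the mean of $|\Phi_j|_I^2$ over the signs of column $j$. The second moment of this nonnegative quadratic form is at most $3c_j^2$. By the Paley–Zygmund inequality, $|\Phi_j|_I^2\ge c_j/2$ with probability at least $1/12$. If $c_j=\infty$, flipping one suitable sign shows that $|\Phi_j|_I=\infty$ with probability at least $1/2$.

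Now remove the conditioning, and choose $j$ uniformly outside $I$. The leverage score of column $j$ among the columns in $I\cup\{j\}$ is $|\Phi_j|_I^2/(1+|\Phi_j|_I^2)$, read as 1 in the infinite case. These $N+1$ scores sum to at most $m$, and $j$ is uniform in $I\cup\{j\}$ given that set. Hence

$$\mathbb P(|\Phi_j|_I^2\ge1)\le2m/N,\qquad\text{and so}\qquad\mathbb P(c_j\ge2)\le24m/N=1/200 .$$

Call $j\notin I$ *cheap* if $c_j<2$. Except with probability $0.01$, at least $(n-N)/2>mt$ columns are cheap.

**Part 3: Cancelling a spike.** Condition as in Part 2. For each row $r$, let $U_r$ consist of $t$ cheap columns with the largest values of $M_{rj}$. Some cheap column $i$ lies in none of these sets. It satisfies $M_{ri}\le M_{rj}$ for all $r$ and all $j\in U_r$. Put

$$h=e_i-\sum_{r:\,M_{ri}\ne0}\ \sum_{j\in U_r}\frac{\Phi_{ri}}{t\,\Phi_{rj}}\,e_j .$$

Then $h_i=1$, and $h$ has at most $2st$ nonzeros. The column $\Phi_i$ cancels in $\Phi h$, leaving

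$$\Phi h=-\sum_{r:\,M_{ri}\neq0}\ \sum_{j\in U_r}\ \sum_{r'\ne r}\frac{\Phi_{ri}\Phi_{r'j}}{t\,\Phi_{rj}}\,e_{r'} .$$

Distinct triples $(r,j,r')$ give distinct sign monomials $\sigma_{ri}\sigma_{rj}\sigma_{r'j}$, and these are orthonormal random variables. Therefore

$$\mathbb E|\Phi h|_I^2\le\sum_{r:\,M_{ri}\neq0}\ \sum_{j\in U_r}\frac{c_j}{t^2}\le\frac{2s}{t}.$$

Except with probability $0.01$, there is thus a vector $v$ supported on $I$ with

$$\Phi v=100\,\Phi h,\qquad N^{2/q}\|v\|_2^2\le C\,m^{2/q}s/t\le Cst. \tag{14}$$

**Part 4: Finding suitable noise in the model.** Fix $(\Phi,I)$ satisfying (13) and (14). Let $\mathcal B=\{\xi\in\mathbb R^I:\Phi(\xi+v)\in\mathcal R\}$ and $\alpha=\mathbb P(\xi\in\mathcal B)$. The likelihood ratio of $\xi-v$ with respect to $\xi$ has second moment $\exp(N^{2/q}\|v\|_2^2)$. By (13) and the Cauchy–Schwarz inequality,

$$\tfrac14\le\mathbb P(\xi-v\in\mathcal B)^2\le\alpha\,e^{Cst}.$$

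By (12), $\beta:=\log(1/\alpha)\le p/200$.

Draw $\vartheta_2$ as an outer product of $D$ independent uniform vectors in $\{\pm p^{-1/2}\}^p$, placed in the second block. Let $Y=\mathbb P_{\vartheta_2}(A\vartheta_2\in\mathcal B)$. This is a function of the Gaussian entries of $A$, with mean $\alpha$.

For two such tensors, $A\vartheta_2$ and $A\vartheta_2'$ are Gaussian vectors with correlation $\rho=\prod_d\rho_d$, where $\rho_d$ is the inner product of their $d$-th factors. Gaussian hypercontractivity (Nelson, 1973) implies that two Gaussian vectors with correlation $\rho$ both lie in a set of measure $\alpha$ with probability at most $\alpha^{2/(1+|\rho|)}$. This is at most $\alpha^2e^{2\beta|\rho|}$.

We have $2|\rho|\le\rho_1^2+\rho_2^2$. Each $\rho_d$ is an average of $p$ independent signs, so $\mathbb Ee^{\beta\rho_d^2}\le(1-2\beta/p)^{-1/2}$. Consequently,

$$\mathbb EY^2\le\frac{\alpha^2}{1-2\beta/p},\qquad\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge0.99 .$$

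Except with probability $0.01$, some rank-one $\vartheta_2$ therefore satisfies $\Phi(100h+A\vartheta_2)\in\mathcal R$.

**Part 5: Finding the spike in the model.** Let $U=\mathrm{supp}(h)$, which is independent of the multi-indices $a(\cdot)$. Call $j\in[n]$ *covered* if, in every mode $d$,

$$a_d(j)\in\{a_d(j'):j'\in U\setminus\{j\}\}.$$

By (12), the probability that some $j$ is covered is at most $n(2st/p)^D\le(2c_0)^D\le0.01$.

Suppose that no $j$ is covered. Let $\theta_d$ initially be the indicator of $\{a_d(j):j\in U\}$. For each $j\in U$, choose a mode $d$ in which no other member of $U$ uses the index $a_d(j)$, and change that entry of $\theta_d$ to $100h_j$. The tensor $\vartheta_1=\theta_1\circ\cdots\circ\theta_D$ has entry $100h_j$ at $a(j)$ for $j\in U$, and entry zero at $a(j)$ for $j\notin U$. Thus $A\vartheta_1=100h$.

With probability at least $1-0.22-0.04=0.74$, we have found $\vartheta=\vartheta_1+\vartheta_2$ with $F(\Phi,\Phi A\vartheta)\le20$. However, $(A\vartheta)_i=100$, because $i\notin I$. So $\|A\vartheta\|_q\ge100$, and (7) fails. This is the required contradiction. □

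# D Intermediate Results

The first lemma is the Bernstein inequality for norms of Yurinskii (1976).

**Lemma 1.** Let $X_1,X_2,\dots$ be finitely many independent random vectors in a finite-dimensional normed space, with $\|X_i\|\le\beta$ and $\sum_i\mathbb E\|X_i\|^2\le\sigma^2$. Then $Z=\|\sum_iX_i\|$ satisfies

$$\mathbb P\big(Z>\mathbb EZ+C_*(\sigma\sqrt t+\beta t)\big)\le e^{-t}\qquad\text{for all }t>0.$$

In particular, a sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $C(\mu+t)$ with probability at least $1-e^{-t}$.

*Proof.* The variable $Z$ differs from $\|\sum_{j\ne i}X_j\|$ by at most $\|X_i\|$. Hence the $i$-th increment of the Doob martingale of $Z$ is bounded by $2\beta$ and has conditional variance at most $\mathbb E\|X_i\|^2$. Apply the martingale Bernstein inequality (Freedman, 1975). □

For the next three lemmas, consider one round whose counters hold $r$. Let $c_{w,i}\in\{0,\pm1\}^{2L}$ record the positions and signs with which $i$ enters its bucket in table $w$. The noise seen by $i$ in that table is

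$$N_{w,i}=\Big\|\sum_{j\ne i:\ h_w(j)=h_w(i)}r_jc_{w,j}\Big\|_\infty .$$

**Lemma 2.** We have $|a_{w,i}-r_i|\le2N_{w,i}$. At most one index in each bucket has $a_{w,i}\neq0$, and it can be found in $\mathcal O(L)$ time. The map $\mathrm{Step}$ is $4W$-Lipschitz in $\ell_1$.

*Proof.* Write $N=N_{w,i}$. Each difference $|z_\ell|-|z'_\ell|$ lies in $[|r_i|-2N,\ |r_i|+N]$. Hence $\big||a_{w,i}|-|r_i|\big|\le2N$. This proves the first claim unless $a_{w,i}$ and $r_i$ have strictly opposite signs. In that case $\sigma z_1$ and $r_i$ also have opposite signs, and

$$|a_{w,i}-r_i|\le|z_1|+|r_i|=|\sigma z_1-r_i|\le N.$$

If $a_{w,i}\ne0$, then $i$ selects the counter of strictly larger modulus in every pair. These comparisons determine all binary digits of $i-1$, which proves the second claim.

The modulus $|a_{w,i}|$ is a 2-Lipschitz function of the counters in the $\ell_\infty$ norm, and it is at most $|z_1|$. The latter bound handles a change of sign of $z_1$, so $a_{w,i}$ is also 2-Lipschitz. For two inputs $r,r'$, at most two indices in a bucket have a nonzero estimate under either input. Summing over buckets gives

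$$\sum_i|a_{w,i}(r)-a_{w,i}(r')|\le4\|r-r'\|_1.$$

A median moves by at most the sum of the movements of its arguments, and the thresholding in (4) is 1-Lipschitz. □

**Lemma 3.** All $T$ rounds are expanding with probability at least $1-1/n$.

*Proof.* Fix a round and a set $U$ of size $j\le2K$. Reveal its $Wj$ bucket choices one at a time. Each choice repeats an earlier bucket with conditional probability at most $2K/B\le2^{-13}$. The probability of more than $Wj/40$ repeats is at most

$$(40e\cdot2^{-13})^{Wj/40}\le e^{-Wj/10}\le n^{-4j}$$

for $C_3\ge40$. Sum over the at most $n^j$ sets, over $j\ge1$, and over the rounds. □

**Lemma 4.** Fix $r$ with $S(r)\le K$, and put $r'=r-\mathrm{Step}(r)$. There is an event of probability at least $1-e^{-\nu}$ on which the following holds. If the round is expanding, then some set $J\supseteq G(r')$ satisfies

$$|J|\le\tfrac12|G(r)|+\nu,\qquad V(r')\le\tfrac12V(r)+\lambda\nu,\qquad S(r')\le S(r)+|J| .$$

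*Proof.* Write $G=G(r)$.

**Part 1: The event.** For a nonempty set $J_0\subseteq[n]$, define

$$Z(J_0)=\sum_{(w,\beta)\in\Gamma(J_0)}\Big\|\sum_{j\notin J_0\cup G:\ h_w(j)=\beta}r_jc_{w,j}\Big\|_\infty .$$

Condition on the buckets of $J_0$. Then $Z(J_0)$ is the norm of a sum of independent vectors indexed by $(w,j)$, where the norm is $\ell_\infty$ within buckets and $\ell_1$ across them. The $(w,j)$ summand has norm at most $|r_j|\le\lambda$. It is nonzero with probability at most $|J_0|/B$. Since $\sum_{j\notin G}r_j^2\le K\lambda^2$, the squared norms have total expectation at most $W|J_0|\lambda^2$.

Bounding $\ell_\infty$ by $\ell_2$ in each bucket and using the random signs gives

$$\mathbb EZ(J_0)\le W|J_0|\sqrt{LK\lambda^2/B}=\lambda W|J_0|/128 .$$

Apply Lemma 1 with $t=\nu+2|J_0|\log n$, and use $C_*\sqrt{W|J_0|t}\le W|J_0|/128+32C_*^2t$. Put $C_4=32C_*^2+C_*$, and take $C_3\ge128C_4$. Except with probability $e^{-\nu}n^{-2|J_0|}$,

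$$Z(J_0)\le\lambda W|J_0|/32+C_4\lambda\nu. \tag{15}$$

By a union bound, (15) holds for all $J_0$ with probability at least $1-e^{-\nu}$. This is the event in the statement.

**Part 2: The inaccurate coordinates.** Put $\eta_i=2\operatorname{median}_wN_{w,i}$. Lemma 2 gives $|\widehat r_i-r_i|\le\eta_i$. Let $J=\{i:\eta_i>\lambda/2\}$.

If $i\notin J$, then $\mathrm{Step}(r)_i$ lies between $0$ and $r_i$, and $|r_i'|\le\min\{|r_i|,\lambda\}$. If $i\in J$, then $|r_i'|\le\eta_i+\lambda/2\le2\eta_i$. Hence

$$G(r')\subseteq J,\qquad S(r')\le S(r)+|J|,\qquad V(r')\le2\sum_{i\in J}\eta_i. \tag{16}$$

**Part 3: Charging the errors.** Take any $J_0\subseteq J$ with $|J_0|\le K$, and any cap $\zeta\in\{\lambda,\infty\}$. Put

$$Q=\sum_{i\in J_0}\min\{\eta_i,\zeta\},\qquad V_\zeta=\sum_{i\in G}\min\{|r_i|,\zeta\}.$$

Note that $\lambda|J_0|\le2Q$. The set $U=J_0\cup G$ has at most $2K$ elements. Give them the weights

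$$\psi_i=\tfrac12\min\{\eta_i,\zeta\}\mathbf 1\{i\in J_0\}+\min\{|r_i|,\zeta\},$$

and order $U$ by decreasing weight. Call $(w,i)$, with $i\in U$, a *repeat* if an earlier element of $U$ shares its bucket in table $w$. By expansion, the first $j$ elements of $U$ have at most $Wj/40$ repeats in total, for every $j$. Summation by parts gives

$$\sum_{\text{repeats }(w,i)}\psi_i\le\frac W{40}\sum_{i\in U}\psi_i\le\frac W{40}\Big(\frac Q2+V_\zeta+\lambda|J_0|\Big)\le\frac{WQ}{16}+\frac{WV_\zeta}{40}. \tag{17}$$

Each $i\in J_0$ has $N_{w,i}\ge\eta_i/2$ in at least $W/2$ tables. The sum of $\frac12\min\{\eta_i,\zeta\}$ over these pairs $(w,i)$ is thus at least $WQ/4$. We bound this sum from above.

A pair that is a repeat is paid for by the first term of $\psi_i$. For a pair that is not a repeat,

$$\tfrac12\min\{\eta_i,\zeta\}\le\min\{N_{w,i},\zeta\}\le\sum_{\substack{j\in U\setminus\{i\}\\ h_w(j)=h_w(i)}}\min\{|r_j|,\zeta\}+\Big\|\sum_{\substack{j\notin U\\ h_w(j)=h_w(i)}}r_jc_{w,j}\Big\|_\infty .$$

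Every $(w,j)$ in the first sum on the right is a repeat, and it is paid for by the second term of $\psi_j$. Distinct pairs that are not repeats occupy distinct buckets, so nothing is charged twice. Therefore

$$\frac{WQ}4\le\sum_{\text{repeats }(w,i)}\psi_i+Z(J_0).$$

Insert (15) and (17), and use $\lambda|J_0|\le2Q$ and $W\ge16C_4$. We obtain

$$Q\le V_\zeta/5+\lambda\nu/2. \tag{18}$$

**Part 4: Conclusion.** With $\zeta=\lambda$, (18) gives $|J_0|\le\frac25|G|+\nu$. This is less than $K$, because $|G|\le K$ and $\nu\le K/4$. So $J$ has no subset of size $K$, and we may take $J_0=J$. This proves the bound on $|J|$. With $\zeta=\infty$, (16) and (18) give $V(r')\le\frac25V(r)+\lambda\nu$. □

**Lemma 5.** Fix $x$ with $\|x\|_q\le1$, and let $y_i=x_i/u_i^{1/q}$. With probability at least $1-4e^{-\nu}$, all of the following hold.

(a) $S(y)\le K/3$.

(b) $\sup_{g\in\mathcal F_q}\big|\sum_{i:|y_i|\ge\tau}g(x_i)/\pi(x_i)-\sum_ig(x_i)\big|\le C\varepsilon_0$.

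(c) At most $C\tau^{-q}$ indices have $|y_i|\ge\tau$.

(d) At most $C\varepsilon_0\tau^{-q}$ indices have $\big||y_i|-\tau\big|\le2\lambda$.

*Proof.* For $t>0$ we have $\mathbb P(|y_i|\ge t)=\min\{1,|x_i|^q/t^q\}$. The count in (c) therefore has mean at most $\tau^{-q}$. The count in (d) has mean at most

$$(\tau-2\lambda)^{-q}-(\tau+2\lambda)^{-q}\lesssim\varepsilon_0\tau^{-q}.$$

Since $\nu=\varepsilon_0^2\tau^{-q}$, both claims follow from Lemma 1.

For (a), the condition $q\le2$ gives $\min\{y_i^2/\lambda^2,1\}\le\min\{|x_i|^q/(u_i\lambda^q),1\}$. Splitting the expectation at $u_i=1/n$ yields $\mathbb ES(y)\le1+\lambda^{-q}\log n$. Since $\nu\le\lambda^{-q}$, Lemma 1 proves (a) for large $C_2$.

For (b), only indices with $0<|x_i|<\tau$ contribute. For these, put $\chi_i=\mathbf 1\{|y_i|\ge\tau\}/\pi(x_i)-1$. The variables $\chi_i$ are independent and centered, with $\mathbb E|\chi_i|\le2$ and $\mathbb E\chi_i^2\le\tau^q/|x_i|^q$.

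Let $X_i$ be the functional $g\mapsto\chi_ig(x_i)$, normed by its supremum over $\mathcal F_q$. Then $\|X_i\|\le\tau^q$ and $\sum_i\mathbb E\|X_i\|^2\le\tau^q$. By Lemma 1, except with probability $e^{-\nu}$, the quantity in (b) exceeds its mean by at most

$$C\big(\sqrt{\nu\tau^q}+\nu\tau^q\big)\lesssim\varepsilon_0.$$

It remains to bound the mean. We treat the positive coordinates; the negative ones are handled in the same way. We have

$$\sum_{i:\,x_i>0}\chi_ig(x_i)=\int_0^\tau g'(t)\,Y(t)\,dt,\qquad Y(t)=\sum_{i:\,x_i>t}\chi_i .$$

Let $n(t)$ be the number of coordinates larger than $t$. Then $\int_0^\infty qt^{q-1}n(t)\,dt\le1$, and

$$\mathbb E|Y(t)|\le\min\Big\{2n,\ \sqrt{n(t)\tau^q/t^q}\Big\}.$$

Split the integral at $t_0=\tau n^{-1/q}$, and apply the Cauchy–Schwarz inequality above $t_0$:

$$\int_0^\tau qt^{q-1}\,\mathbb E|Y(t)|\,dt\le2\tau^q+\tau^{q/2}\Big(\int_{t_0}^\tau\frac{q\,dt}t\Big)^{1/2}=2\tau^q+\sqrt{\tau^q\log n}\lesssim\varepsilon_0 .$$

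The last step uses $\nu\ge\log n$. □

The final lemma is a standard consequence of counting sign patterns. Sharper covering bounds for polynomial images are given by Zhang and Kileel (2023).

**Lemma 6.** Let $f:\mathbb R^k\to\mathbb R^n$ be a polynomial map of degree at most $\Delta\ge1$. Then

$$\mathrm{Ent}(f(\mathbb R^k))\lesssim k(\log n\log\log n+\log\Delta).$$

*Proof.* Put $Q=\lceil3n^2/\varrho\rceil$. Consider the polynomials $Qf_i-af_j$, for $i,j\in[n]$ and integers $|a|\le Q$. A family of $M$ real polynomials of degree at most $\Delta$ in $k$ variables realizes at most $(C\Delta M)^k$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Pollack and Roy, 1993). Here $M=n^2(2Q+1)$.

At a point where $f\ne0$, the pattern determines an index $j$ with $|f_j|=\|f\|_\infty$, the sign of $f_j$, and each ratio $f_i/f_j$ to within $1/Q$. Two values of $f$ with the same pattern are therefore within $\ell_1$ distance $2n^2/Q$ after normalization in $\ell_q$.

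Choose one normalized value for each pattern, and multiply it by $0,1/Q,\dots,1$. The resulting points form a $\varrho$-net of $\mathcal C(f(\mathbb R^k))$ of size at most $(Q+1)(C\Delta M)^k$. □

## References

Allen-Zhu, Z., Gelashvili, R. and Razenshteyn, I. (2015). Restricted isometry property for general $p$-norms. *SoCG*.

Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.

Berinde, R., Gilbert, A., Indyk, P., Karloff, H. and Strauss, M. (2008a). Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*.

Berinde, R., Indyk, P. and Ružić, M. (2008b). Practical near-optimal sparse recovery in the $L_1$ norm. *Allerton*.

Bourgain, J., Dirksen, S. and Nelson, J. (2015). Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geometric and Functional Analysis* 25.

Chandar, V. (2010). *Sparse graph codes for compression, sensing, and secrecy*. PhD thesis, MIT.

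Charikar, M., Chen, K. and Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoretical Computer Science* 312.

Clarkson, K. and Woodruff, D. (2013). Low rank approximation and regression in input sparsity time. *STOC*.

Cormode, G. and Muthukrishnan, S. (2005). What's hot and what's not: Tracking most frequent items dynamically. *ACM Transactions on Database Systems* 30.

Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Ganguly, S. and Woodruff, D. (2018). High probability frequency moment sketches. *ICALP*.

Gilbert, A., Ngo, H., Porat, E., Rudra, A. and Strauss, M. (2013). $\ell_2/\ell_2$-foreach sparse recovery with low risk. *ICALP*.

Guruswami, V., Manohar, P. and Mosheiff, J. (2022). $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *CCC*.

Haupt, J., Li, X. and Woodruff, D. (2017). Near optimal sketching of low-rank tensor regression. *NIPS*. arXiv:1709.07093.

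Kane, D. and Nelson, J. (2014). Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM* 61.

Kane, D., Nelson, J., Porat, E. and Woodruff, D. (2011). Fast moment estimation in data streams in optimal space. *STOC*.

Li, Y., Nakos, V. and Woodruff, D. (2018). On low-risk heavy hitters and sparse recovery schemes. *APPROX/RANDOM*.

Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. (2018). On coresets for logistic regression. *NeurIPS*.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.

Nelson, J. and Nguyễn, H. (2013). Sparsity lower bounds for dimensionality reducing maps. *STOC*.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences* 316.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133.

Yurinskii, V. (1976). Exponential inequalities for sums of random vectors. *Journal of Multivariate Analysis* 6.

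Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

Zhang, Y. and Kileel, J. (2025). Norming sets for tensor and polynomial sketching. arXiv:2506.05174.

Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association* 108.
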